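# Transferring Multiple Nonlinear Features from Any Pretrained Model: The Exact Sample Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining is expected to help on later tasks that share its hidden features. We determine how much it helps for hierarchical polynomials. The pretraining target is $g^\star\circ\mathbf p$ and the downstream target is $g\circ\mathbf p$, where $\mathbf p:\mathbb R^d\to\mathbb R^r$ consists of arbitrary polynomials of degree at most $k$. The learner can evaluate a pretrained model, but knows nothing about its architecture or training.

Let $j^\star$ be the least degree of a polynomial curve along which $g^\star$ is constant and $g$ is not. We prove that the minimax number of downstream samples is
$$\Theta\big(d^{\lfloor k/j^\star\rfloor}\big).$$

- The upper bound holds for every input distribution, provided the model is accurate on random mixtures of boundedly many inputs. The required accuracy does not depend on $d$. For Gaussian inputs it is ordinary test accuracy.
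- The lower bound holds for Gaussian inputs and an exact pretrained model.

For almost every link of large degree we have $j^\star>k$. A nearest-neighbor rule then transfers with dimension-free numbers of labels and model evaluations. For nearly Gaussian features, which need not be polynomials, we also give a kernel method whose cost is polynomial in $r$. The main proof rests on the small-subalgebra method of Ananyan and Hochster and uses no Gaussian approximation.

## 1 Introduction

A pretrained network can often learn a new task from very few labels. The usual explanation is that both tasks depend on the same hidden features and that pretraining has found them. Hierarchical polynomials give a clean model of this situation: two links $g^\star$ and $g$ act on one unknown nonlinear feature map $\mathbf p$.

Fu et al. [2024] proved a transfer guarantee in this model. Their inputs are uniform on a sphere, and their features are balanced orthogonal quadratic forms. Their link has a well-conditioned expected Hessian and almost no linear part. After one prescribed gradient step in a three-layer network, any polynomial of the features can be learned with no polynomial dependence on $d$.

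That proof follows the weights of one particular network. It does not say whether another model with the same test error would transfer, or which pairs of tasks permit transfer. Hidden layers can in fact lose the relevant information: the units $p_1^2$ and $p_2^2$ represent $p_1^2+p_2^2$ exactly but do not determine $p_1p_2$. We therefore ask:

> *Given **any** accurate model of one hierarchical polynomial, how many labels are needed to learn another one with the same features?*

### 1.1 Main Contributions

- **The exact exponent of transfer learning.** For every pair of polynomial links, the answer is $\Theta(d^{\lfloor k/j^\star\rfloor})$ (Theorem 1). The features need no orthogonality, balance or genericity, and the input distribution is arbitrary. Polynomial curves in the level sets of $g^\star$ are the only obstruction to transfer.
- **Accurate predictions determine the features.** When $j^\star>k$, transfer takes time linear in $d$. All downstream targets compatible with the pretrained model lie near one linear space of bounded dimension (Theorem 2).
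- **Polynomial rates for general nonlinear features.** Under the derivative bounds in the universality lemma of Fu et al., kernel regression on outputs of the pretrained model transfers from every bounded smooth link that depends on all $r$ features. The downstream error is nearly linear in the pretraining error (Theorem 3).

### 1.2 Related Works

**Learning linear features.** The information and generative exponents govern the learning of a single task with linear features [Ben Arous et al., 2021; Damian et al., 2024, 2025]. The number $j^\star$ plays a similar role for a pair of tasks, although it measures statistical rather than computational cost. Damian et al. [2022] proved transfer of linear features after one gradient step.

**Learning nonlinear features.** Nichani et al. [2023] and Wang et al. [2023] treat one nonlinear feature, and Fu et al. [2024] treat several. Later work studies deeper hierarchies [Dandi et al., 2025], spectral methods [Tabanelli et al., 2026] and intersections of quadratic thresholds [Diakonikolas et al., 2026]. These works analyze specific algorithms, and their guarantees for such targets rely on Gaussian or spherical inputs.

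**Transfer learning.** General bounds for a shared representation assume that the source tasks are diverse, in the sense that fitting them controls the downstream error [Tripuraneni et al., 2020; Du et al., 2021]. Theorem 1 decides when such control is possible for polynomial links, and what is lost otherwise. Recent black-box results use the pretrained model as an approximation to the downstream target [Li and Zhang, 2026; Zhou, 2026]. Our two targets may be uncorrelated.

**Queries and identifiability.** De et al. [2019] evaluate hidden *linear* features with a dimension-free number of queries at Gaussian mixtures; see also Diakonikolas et al. [2024]. Theorem 3 builds on that idea. Convex mixtures of inputs are familiar from mixup [Zhang et al., 2018], and our refinement by conflicting examples resembles that of Angluin [1987]. Algebraic identifiability results such as Kohn et al. [2026] concern exact equality of networks with general activations. We need bounds that tolerate error, cover degenerate features and are uniform in $d$.

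## 2 Preliminaries

### 2.1 Notations

We write $\gamma_d=\mathcal N(0,I_d)$ and $[n]=\{1,\dots,n\}$, and $\mathbf e_i$ for the coordinate vectors. A *form* is a real homogeneous polynomial. Membership of a vector of polynomials in a ring or an ideal is meant coordinatewise. Constants $C$ may change from line to line and never depend on $d$.

On Gaussian space, $\mathcal P_m$ is the projection onto Hermite degree $m$. The noise operator is $U_\sigma=\sum_m\sigma^m\mathcal P_m$. Equivalently, $U_\sigma h(x)=\mathbb E_z h(\sigma x+\sqrt{1-\sigma^2}\,z)$.

### 2.2 Problem Setup

**Target functions.** Fix $r,k\ge1$ and polynomial maps $g^\star$ and $g$ on $\mathbb R^r$. Both may be vector-valued, so pretraining on several tasks is included. The unknown feature map $\mathbf p:\mathbb R^d\to\mathbb R^r$ has degree at most $k$. The downstream target is
$$f=\psi\circ g\circ\mathbf p,$$
where $\psi$ is an unknown real 1-Lipschitz function. Taking $g$ scalar and $\psi$ the identity gives one hierarchical polynomial. Taking $g$ the identity gives all Lipschitz tasks on the features.

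The learner receives independent samples $(x_i,f(x_i))$ with $x_i\sim\mathcal D$. It may also evaluate a fixed pretrained model $F$.

**Data distribution.** The distribution $\mathcal D$ is arbitrary and unknown. Fix either of two sets of weights in $\mathbb R^l$:

- *convex weights*, with $\omega(w)=\sum_i w_i$ and $\Delta_l=\{w\ge0:\omega(w)=1\}$;
- *spherical weights*, with $\omega(w)=\sum_i w_i^2$ and $\Delta_l=\{w:\omega(w)=1\}$.

Let $\nu_l$ be uniform on $\Delta_l$. Let $\mathcal D_l$ be the law of $\sum_{i\le l}w_ix_i$ for independent $w\sim\nu_l$ and $x_i\sim\mathcal D$. The following assumptions have parameters $M$, $B$ and $\delta$.

**Assumption 1 (Feature scale).** $\|\mathbf p\|_{L^t(\mathcal D_l)}\le Bt^k$ for all $t\ge2$ and $2\le l\le M$.

**Assumption 2 (Accurate pretraining).** $\|F-g^\star\circ\mathbf p\|_{L^2(\mathcal D_l)}\le\delta$ for $2\le l\le M$.

For Gaussian inputs and spherical weights, $\mathcal D_l=\mathcal D$. By hypercontractivity, the assumptions then hold whenever $\|\mathbf p\|_{L^2}\le B$ and $F$ has test error at most $\delta$. For any $\mathcal D$, they hold with convex weights if $\mathbf p$ is bounded and $F$ is uniformly accurate on the convex hull of the support.

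**Remark 1.** For general $\mathcal D$, accuracy on $\mathcal D$ alone is not enough. Let $\mathcal D$ be uniform on $\mathbf e_1,\dots,\mathbf e_d$, let $p(x)=\langle a,x\rangle$ with $a\in\{\pm1\}^d$, and let $g^\star(u)=u^2$. The model $F\equiv1$ is exact on $\mathcal D$, yet learning $p$ takes $\Omega(d)$ labels.

**Definition 1 (Curve exponent).** A polynomial curve $c:\mathbb R\to\mathbb R^r$ is *separating* if $g^\star\circ c$ is constant and $g\circ c$ is not. The *curve exponent* $j^\star$ is the least degree of a separating curve, or $\infty$ if there is none. Throughout,
$$s=\lfloor k/j^\star\rfloor .$$

**Transfer algorithm.** We represent an input by the values of $F$ on its mixtures with a few other inputs, called anchors. When two inputs have similar representations but different labels, both become anchors.

> **Algorithm 1: Anchored nearest neighbors**
>
> **Input:** the model $F$, one input $x_0$, samples $(x_i,y_i)_{i\le m}$, and parameters $L,Q,\eta,\epsilon$.
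>
> 1. For $2\le l\le2L$, draw $w^{l,1},\dots,w^{l,Q}\sim\nu_l$. For a list $T=(z_1,\dots,z_{l-1})$, define
> $$\varphi_T(x)=\Big(F\big(\textstyle\sum_{b<l}w^{l,i}_bz_b+w_l^{l,i}x\big)\Big)_{i\le Q}.$$
> 2. Set $T=(x_0)$.
> 3. Look for samples $a<b$ outside $T$ with $\|\varphi_T(x_a)-\varphi_T(x_b)\|_\infty\le\eta$ and $|y_a-y_b|>\epsilon$. Append the lexicographically first such pair to $T$. Repeat until none remains. If $L$ pairs have been appended, stop and return the zero predictor.
> 4. At $x$, predict the label of the sample outside $T$ that minimizes $\|\varphi_T(x)-\varphi_T(x_a)\|_\infty$, breaking ties by index.

### 2.3 Technical Background

A *family* is a finite list of forms with assigned degrees between $1$ and $\max(k,2)$. It is *$S$-strong* if no nontrivial linear combination of members of one degree is a sum of at most $S$ products of forms of positive degree. The empty sum, which is zero, counts as such a sum.

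**Fact 1** (Ananyan and Hochster [2020]; over $\mathbb R$, Erman et al. [2019, Theorem 1.6]). There is a nondecreasing function $S_0$, depending only on $k$, with the following property. Every $S_0(N)$-strong family of $N$ forms, in any number of variables, is a regular sequence and hence is algebraically independent.

**Fact 2** (Łojasiewicz inequality; Bochnak et al. [1998, Section 2.6]). Let $u,v$ be continuous semialgebraic functions on $\mathbb R^N$ such that $u(x)=0$ implies $v(x)=0$. Then there are $K,K'\ge2$ with
$$|v(x)|^K\le K'(1+\|x\|)^{K'}|u(x)|\qquad\text{for all }x.$$

**Fact 3** (Gaussian interpolation; Nourdin and Peccati [2012, Section 6.1]). Let $Y$ be a centered vector-valued function of a standard Gaussian, with square-integrable gradient. Put $\tau_{ab}=\langle\nabla Y_b,\int_0^1U_t\nabla Y_a\,dt\rangle$. Then $\mathbb E\tau_{ab}=\mathbb EY_aY_b$. For every $\Sigma\succeq0$ and every $C^2$ function $\chi$ with bounded second derivatives,
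$$|\mathbb E\chi(Y)-\mathbb E\chi(\mathcal N(0,\Sigma))|\le\tfrac12\max_{a,b}\|\partial_{ab}\chi\|_\infty\sum_{a,b}\mathbb E|\tau_{ab}-\Sigma_{ab}|.$$

Fact 3 is used only for Theorem 3.

## 3 Main Results

**Theorem 1 (Sample complexity of transfer).** There is $M=M(r,k)$ such that the following holds for all polynomial maps $g^\star,g$.

**(a)** For every $B$ there is $C$ with the following property. For all $d$ and $\epsilon\in(0,1/2]$, some learner uses at most $\epsilon^{-C}d^{s}$ samples, accesses $F$ only by evaluation, and satisfies
$$\Pr\big(|\hat f(x)-f(x)|>\epsilon\big)\le\epsilon$$
on every instance obeying Assumptions 1 and 2 with $\delta\le\epsilon^C$. The probability is over the samples, the learner and a fresh $x\sim\mathcal D$.

**(b)** If $s=0$, Algorithm 1 is such a learner. Training and each prediction take at most $\epsilon^{-C}$ evaluations of $F$ and $\epsilon^{-C}d$ arithmetic operations.

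**(c)** If $s\ge1$, there are $B$ and $\epsilon_0>0$ such that the following holds for all large $d$. Every learner with at most $\binom ds/100$ samples satisfies
$$\Pr\big(|\hat f(x)-f(x)|>\epsilon_0\big)\ge0.9$$
on some instance obeying the assumptions with $\mathcal D=\gamma_d$ and $\delta=0$. This holds even if the learner knows $F$, $g^\star$, $g$ and $\psi$.

The proof is in Appendices A and B.

**Examples.** Let $g$ be the identity, so that every Lipschitz downstream task must be learned.

| Pretraining link $g^\star$ | $j^\star$ | Downstream samples |
|---|---|---|
| constant (no pretraining) | $1$ | $\Theta(d^k)$ |
| $u_1u_2$, with $r=2$ | $1$ | $\Theta(d^k)$ |
| $u_2-u_1^j$, with $r=2$ | $j$ | $\Theta(d^{\lfloor k/j\rfloor})$ |
| any link with bounded level sets | $\infty$ | $O(1)$ |
| almost every polynomial of degree $D>r(k+1)$ | $>k$ | $O(1)$ |

The fourth row includes the sums of even powers used in the experiments of Fu et al.

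For the last row, fix a curve of degree at most $k$ whose coordinate $c_i$ is nonconstant. The polynomials $c_i,\dots,c_i^D$ have distinct positive degrees, so constancy along the curve imposes at least $D$ independent linear conditions on $g^\star$. Such curves have only $r(k+1)$ parameters. The exceptional links therefore form a semialgebraic set of positive codimension.

**Partial transfer.** Pretraining can remove part of the dependence on $d$. With quadratic features, the link $u_2-u_1^2$ reduces the cost from $d^2$ to $d$, and no learner can do better in the worst case.

**Recovery of the features.** The next result is an algorithm-independent counterpart of the subspace recovery in Fu et al.

**Theorem 2 (Stable identification).** Suppose $s=0$ and fix $B$. There are $M$ and $C$ such that, for every $d,\mathcal D,F$ and $\delta$, there is a linear space $\mathcal V\subset L^2(\mathcal D)$ of dimension less than $M$ with
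$$\operatorname{dist}_{L^2(\mathcal D)}(g_i\circ\mathbf p,\mathcal V)\le C\delta^{1/C}$$
for every coordinate $g_i$ and *every* $\mathbf p$ obeying Assumptions 1 and 2.

When $g$ is the identity, $\mathcal V$ approximately contains the features themselves. If the links and $\mathcal D$ are known, the downstream problem thus becomes regression in bounded dimension. The proof is in Appendix C.

**Polynomial dependence on $r$.** The constants above come from Facts 1 and 2 and are very large. They can be avoided when the features are nearly Gaussian. In the next assumption, neither the features nor the link need be polynomial.

**Assumption 3.** The inputs have law $\gamma_d$, and the following hold.

- The map $\mathbf p$ is $C^2$, centered and has identity covariance. The quantities
$$\beta=\sum_i\big(\mathbb E\|\nabla p_i\|^4\big)^{1/4},\qquad\kappa=\sum_i\big(\mathbb E\|\nabla^2p_i\|_{\rm op}^4\big)^{1/4}$$
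are finite.
- The link $g^\star:\mathbb R^r\to[-1,1]$ is $C^2$, with first and second partial derivatives bounded by $\Lambda\ge1$.
- For some $\lambda\in(0,1]$, $\ \Gamma:=\mathbb E_{\gamma_r}[\nabla U_{1/2}g^\star\,(\nabla U_{1/2}g^\star)^\top]\succeq\lambda I$.
- The model satisfies $|F|\le1$ and $\|F-g^\star\circ\mathbf p\|_{L^2}\le\delta$.

The numbers $\beta$ and $\kappa$ are the two factors in Lemma 1 of Fu et al. The matrix $\Gamma$ is singular only if $g^\star$ ignores some direction.

Given $n\ge2$ samples, put $J=\lceil\log_2n\rceil$, draw $z_1,\dots,z_n\sim\gamma_d$, and define
$$\phi(x)=(nJ)^{-1/2}\Big(F\big(2^{-j}x+\sqrt{1-4^{-j}}\,z_i\big)\Big)_{i\le n,\ j\le J}.$$
Let $\mathcal H$ be the reproducing kernel Hilbert space of $\exp\langle\phi(x),\phi(x')\rangle$. Let $\hat f$ minimize $\sum_i(h(x_i)-y_i)^2+\|h\|_{\mathcal H}^2$ over $h\in\mathcal H$. This procedure has no tuning parameters.

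**Theorem 3 (Kernel transfer).** For all $k,D\ge1$ and $a\in(0,1)$ there is $C$ such that, under Assumption 3,
$$\big(\mathbb E\|\hat f-f\|_{L^2}^2\big)^{1/2}\le4\,\|f-g\circ\mathcal P_{\le k}\mathbf p\|_{L^2}+C(\beta/\lambda)^C\big(\delta+\Lambda\kappa+n^{-1/2}\big)^{1-a}$$
for every target $f\in L^2(\gamma_d)$ and every polynomial $g$ of degree at most $D$ with $\|g\|_{L^2(\gamma_r)}\le1$.

The proof is in Appendix D. For the quadratic forms of Fu et al., taken on Gaussian inputs, $\beta=O(r)$ and $\kappa=\widetilde O(r/\sqrt d)$. If $H$ is the expected Hessian of the link, Bessel's inequality gives $\Gamma\succeq H^2/16$. Our nondegeneracy condition is therefore weaker than theirs, although our power of $r$ is larger.

## 4 Proof Roadmap of Theorem 1

For a list $X=(x_1,\dots,x_l)$, put $P_X(w)=\mathbf p(\sum_iw_ix_i)$. This map lies in the space $V_l$ of maps $\Delta_l\to\mathbb R^r$ given by polynomials of degree at most $k$. We give $V_l$ the $L^2(\nu_l)$ norm. Its dimension does not depend on $d$, which is the source of all uniformity below.

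### 4.1 Stage 1: Bounding the Number of Conflicts

Write $t$ for the last weight. Let $W_l\subset V_l$ consist of the maps $t^{s+1}R$ with $\deg R\le k-s-1$; if $s=k$, then $W_l=0$. For each $l$, fix a linear map $\pi$ from $V_l$ to a Euclidean space, with kernel $W_l$.

For anchors $T$, define the *jet* $\mathcal J_T(x)=\pi P_{(T,x)}$. In the Taylor expansion of $P_{(T,x)}$ in $t$, the coefficient of $t^e$ has degree $e$ in $x$, and the terms with $e>s$ lie in $W_l$. Hence
$$\mathcal J_T\text{ is a polynomial map of degree at most }s\text{ in }x.\tag{1}$$

We say that $P,P'\in V_l$ *conflict* if
$$g^\star\circ P=g^\star\circ P',\qquad\pi P=\pi P',\qquad g(P(\mathbf e_l))\ne g(P'(\mathbf e_l)).$$
For $P\in V_{2L+1}$ and $i\in[L]$, let $P_i\in V_{2i}$ be its restriction to the weights $(1,\dots,2i-1,2i)$. Let $P_i'\in V_{2i}$ be its restriction to $(1,\dots,2i-1,2i+1)$. These describe the $i$-th appended pair relative to the earlier anchors.

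**Proposition 1 (Few conflicts).** There is $L=L(r,k)$ such that, for every $P\in V_{2L+1}$, some pair $(P_i,P_i')$ does not conflict.

The idea is to write $P$ as a polynomial in forms that are strong on the anchors. Two extensions of these forms to a new point differ by an automorphism of a polynomial ring. Its logarithm is a sum of vector fields, and the field that lowers degree by $e$ moves the features along curves of degree at most $k/e$.

These curves lie in level sets of $g^\star$. For $e>s$ their degree is too small for them to be separating. For $e\le s$, equality of jets makes them constant. A conflict can therefore occur only when the forms fail to be strong, which happens boundedly often.

### 4.2 Stage 2: Learning the Downstream Task

Fact 2 turns Proposition 1 into a statement about approximate conflicts. Set $M=2L+1$.

**Proposition 2 (Learning with known jets).** Run Algorithm 1 with $(\varphi_T,\mathcal J_T)$ in place of $\varphi_T$. For a suitable $C$, there are parameters $m,Q,\eta^{-1}\le\epsilon^{-C}$ such that Assumptions 1 and 2 with $\delta\le\epsilon^C$ imply $\Pr(|\hat f(x)-f(x)|>\epsilon)\le\epsilon$.

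When $s=0$, the jet is constant and can be dropped. Otherwise it has $O(d^s)$ unknown coefficients, which we fit from labels. For the lower bound, we substitute a random polynomial of degree $s$ into a separating curve.

## 5 Conclusions and Discussions

**Comparison with Fu et al.** Their theorem shows that one training procedure finds transferable features. Our results take pretraining as given and show when *every* successful procedure yields transfer. Near-Gaussianity of the features is not needed for dimension-free transfer, though it gives much better constants.

**Conclusions.** The value of pretraining for hierarchical polynomials is set by the geometry of the two links in $\mathbb R^r$. Black-box access to an approximate model achieves the same exponent as complete knowledge of an exact one.

**Future works.** Our learner for $s\ge1$ is not computationally efficient, and the best exponent for efficient learners remains open. Theorem 1 is a worst-case statement over features, and Theorem 3 shows that particular features can be much easier. It would be useful to interpolate between the two, and to find the least mixture order $M$ that suffices.

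# Appendix

## A Algebraic Theory of Conflicts

### A.1 Regularization

We use the standard regularization process [Green and Tao, 2009; Ananyan and Hochster, 2020]. Let $S$ be a function on the integers. If a family $q$ of size $N$ is not $S(N)$-strong, there is a nontrivial relation
$$\sum_ac_aq_a=\sum_iu_iv_i$$
with at most $S(N)$ products. An *$S$-step* deletes one $q_a$ with $c_a\ne0$ and inserts all the $u_i$ and $v_i$. The algebra generated by the family can only grow.

Record the number of members of each degree, starting from the highest degree. A step decreases this vector lexicographically, and each vector has finitely many possible successors. By König's lemma, there is a common bound $b_S(N)$ on the number of steps and on all intermediate sizes, starting from any family of size at most $N$. Only the degree counts enter this argument. The bound thus remains valid if the forms are restricted to subspaces between steps.

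Define $S_1(N)=S_0\big(b_{S_0}(2N+1+rk)\big)$.

**Lemma 1.** Let $u$ be an $S_1(N)$-strong family with at most $N+1$ members, and let $v$ be a family with at most $N+rk$ members. Then $u$ extends to an algebraically independent family whose algebra contains $v$.

*Proof.* Apply $S_0$-steps to $(u,v)$. Every relation used has at most $S_1(N)$ products, so it involves a member outside $u$. Always delete such a member. When no step is possible, apply Fact 1. ∎

**Lemma 2.** Let $\mathcal A\subset\mathbb R[w]$ be an algebra generated by forms and containing $\omega$. If $E\in\mathcal A$ vanishes on $\Delta_l$, then $E\in(\omega-1)\mathcal A$.

*Proof.* The homogeneous components of $E$ lie in $\mathcal A$. Multiplying them by powers of $\omega$ does not change $E$ modulo $(\omega-1)\mathcal A$.

For convex weights, this turns $E$ into a single form. That form vanishes on the simplex and so is zero. For spherical weights, it turns $E$ into the sum of an even form and an odd form. By the symmetry $w\mapsto-w$, each vanishes on the sphere and so is zero. ∎

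### A.2 Extending a Strong Family

**Lemma 3.** Let $q$ and $q'$ be families of size $N$, with the same degrees, in the variables $(w_1,\dots,w_{l-1},t)$. Suppose that they have the same restriction to $t=0$, and that this restriction is $S_1(N)$-strong. Suppose that
$$P=\Phi(q),\qquad P'=\Phi(q'),\qquad\omega=\Phi_0(q)=\Phi_0(q')$$
for polynomial maps $\Phi,\Phi_0$, where $\deg P,\deg P'\le k$. If $g^\star\circ P=g^\star\circ P'$ on $\Delta_l$ and $\pi P=\pi P'$, then $g\circ P=g\circ P'$ on $\Delta_l$.

*Proof.* **A common polynomial ring.** Write $q_a'=q_a+t\rho_a$. Since $\pi P=\pi P'$, we have $P'-P=t^{s+1}R$ on $\Delta_l$ for a polynomial map $R$ of degree at most $k$.

The family $(q,t)$ is $S_1(N)$-strong, as one sees by setting $t=0$ in any relation. Apply Lemma 1, with $v$ consisting of the nonconstant $\rho_a$ and the positive-degree components of $R$. We obtain a polynomial ring $\mathcal A=\mathbb R[q,z]$ in algebraically independent forms. The form $t$ is one of the $z$'s, and $\mathcal A$ contains $R$ and all $\rho_a$.

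Give each generator a weight equal to its degree. Each monomial then has a $q$-weight and a $z$-weight. The elements $P$ and $\omega$ have $z$-weight zero, and $P$ has $q$-weight at most $k$.

**An automorphism and its logarithm.** Let $\theta$ be the endomorphism of $\mathcal A$ that sends $q_a$ to $q_a'$ and fixes $z$. Then $\theta P=P'$ and $\theta\omega=\omega$.

The map $\theta$ preserves total weight, and $\theta-1$ strictly lowers $q$-weight. The series
$$\theta^\tau=\sum_{i\ge0}\binom\tau i(\theta-1)^i,\qquad\xi=\log\theta=\sum_{i\ge1}\frac{(-1)^{i-1}}{i}(\theta-1)^i$$
are therefore finite on each element. The map $\theta^\tau$ is multiplicative for all integers $\tau\ge0$, and hence for all real $\tau$ by polynomiality. Differentiating at $\tau=0$ shows that $\xi$ is a derivation. We also have $\theta^\tau=\exp(\tau\xi)$.

Let $I=(\omega-1)\mathcal A$ and $I'=I+t^{s+1}\mathcal A$. Both ideals are stable under $\theta$. Lemma 2 gives $(\theta-1)g^\star(P)\in I$ and $(\theta-1)P\in I'$. Consequently
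$$\xi\omega=0,\qquad\xi\,g^\star(P)\in I,\qquad\xi P\in I'.$$

Write $\xi=\sum_{e\ge1}\xi_e$, where the derivation $\xi_e$ kills $z$ and sends $q_a$ to the part of $\xi q_a$ of $z$-weight $e$. It lowers $q$-weight by $e$. The ideal $I$ is homogeneous for the $z$-weight, and $t^{s+1}\mathcal A$ contains only $z$-weights above $s$. Comparing $z$-weights gives
$$\xi_e\omega=0\ \text{ and }\ \xi_e\,g^\star(P)\in I\ \text{ for all }e,\qquad\xi_eP\in I\ \text{ for }e\le s.\tag{2}$$

**The curves.** Regard elements of $\mathcal A$ as polynomials in the free coordinates $y=(q,z)$. Fix any real $y$ with $\omega(y)=1$, and put
$$c_e(\tau)=\big(\exp(\tau\xi_e)P\big)(y).$$
This is a real polynomial curve of degree at most $k/e$. The map $\exp(\tau\xi_e)$ is a ring homomorphism, and $\xi_e$ preserves $I$. By (2), $g^\star\circ c_e$ is therefore constant.

If $e\le s$, then $c_e$ itself is constant by (2). If $e>s$, then $k/e<j^\star$, so $c_e$ is not separating. In both cases $g\circ c_e$ is constant, and so $(\xi_e\,g(P))(y)=0$.

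Summing over $e$, we find that $\xi\,g(P)$ vanishes on the real set $\{\omega=1\}$. The flow of $\xi$ preserves this set, so $g(P)$ is constant along the flow there. At time one this gives $g(P')=\theta\,g(P)=g(P)$ on $\{\omega=1\}$. Finally, substitute $y=(q(w),z(w))$ for $w\in\Delta_l$. ∎

### A.3 Proof of Proposition 1

Take $L=b_{S_1}(rk+1)+1$, and suppose that all $L$ pairs conflict. Represent $P$ by a polynomial map of degree at most $k$. Start with the family consisting of its positive-degree components and $\omega$.

We process $i=L,L-1,\dots,1$. At the start of round $i$, the family lives on the first $2i+1$ variables, and its algebra contains the restrictions of $P$ and $\omega$. Let $N$ be its size. Let $q$ and $q'$ be its restrictions to the variables $(1,\dots,2i-1,2i)$ and $(1,\dots,2i-1,2i+1)$.

If their common restriction to the first $2i-1$ variables were $S_1(N)$-strong, Lemma 3 would show that $P_i$ and $P_i'$ do not conflict. We may therefore restrict to these variables and perform one $S_1$-step. The resulting family has the property required for the next round.

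We have performed $L$ steps, which contradicts the definition of $b_{S_1}$. ∎

## B Generalization Theory

In B.1 and B.2, constants depend only on $r,k,g^\star,g$ and $B$. We may assume that $\epsilon$ is below a constant, since larger values follow by increasing $C$.

### B.1 Proof of Proposition 2

**Parameters.** For $P\in V_M$, define
$$u(P)=\sum_{i\le L}\Big(\|g^\star\circ P_i-g^\star\circ P_i'\|_{L^2(\nu_{2i})}+\|\pi P_i-\pi P_i'\|\Big),$$
$$v(P)=\min_{i\le L}\big\|g(P(\mathbf e_{2i}))-g(P(\mathbf e_{2i+1}))\big\|.$$
These functions are continuous and semialgebraic. By Proposition 1, $u=0$ implies $v=0$. Fact 2 gives
$$v(P)^K\le K'(1+\|P\|)^{K'}u(P).\tag{3}$$
Set $\eta=\epsilon^{K+K'+1}$ and $Q=\lceil\epsilon^{-2}\rceil$.

For each $2\le l\le2L$, partition the ball of radius $1/\epsilon$ in $V_l$ into cells such that any $P,P'$ in one cell satisfy
$$\sup_{\Delta_l}\|g^\star\circ P-g^\star\circ P'\|_\infty\le\eta/3,\qquad\|\pi P-\pi P'\|_\infty\le\eta.$$
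Since $g^\star$ is polynomial and $\dim V_l$ is bounded, $N\le\epsilon^{-C}$ cells suffice. Set $m=\lceil2(M+N)/\epsilon\rceil$.

**A good event.** Draw $x_0,x_1,\dots,x_{m+1}\sim\mathcal D$ and the weights. Let $\mathcal E$ be the event that the following hold.

1. $\|P_X\|\le1/\epsilon$ for every list $X$ of between $2$ and $M$ distinct samples.
2. $\|F-g^\star\circ\mathbf p\|_\infty\le\eta/3$ at every mixture of distinct samples with one of the drawn weight vectors.
3. $\|h\|_{L^2(\nu_l)}\le2\max_i|h(w^{l,i})|$ for all $2\le l\le2L$ and all polynomials $h$ of degree at most $k\deg g^\star$.

There are at most $M(m+2)^M$ lists. By Jensen's inequality and Assumption 1, the $L^t$ norm of $\|P_X\|$ is at most $Bt^k$. Markov's inequality then shows that one list violates item 1 with probability at most $\exp(-\epsilon^{-1/k}/C)$.

Each mixture in item 2 has law $\mathcal D_l$, so it violates the bound with probability at most $9\delta^2/\eta^2$. Item 3 fails with probability at most $C/Q$, by Chebyshev's inequality for the empirical Gram matrix of a fixed orthonormal basis. Hence $\Pr(\mathcal E)\ge1-\epsilon/2$ when $\delta\le\epsilon^C$ with $C$ large.

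**Termination.** Work on $\mathcal E$, and run the loop on all $m+1$ labeled samples. Suppose that it appends $L$ pairs, and let $P=P_T$.

Items 2 and 3 give $u(P)\le C\eta$. Since $\psi$ is 1-Lipschitz, $v(P)>\epsilon$. Item 1 and (3) now give $\epsilon^K\le C\epsilon^{K+1}$, which is false for small $\epsilon$. So the loop ends because no eligible pair remains.

**Leaving one sample out.** We use the standard argument for stable compression schemes [Bousquet et al., 2020]. Let $T$ be the final list. Call an index $i\in[m+1]$ *exceptional* if $x_i$ is an anchor, or if $P_{(T,x_i)}$ shares its cell with no other sample outside $T$. At most $M+N$ indices are exceptional.

Suppose that $i$ is not exceptional. Deleting $x_i$ does not change the run, because it was never selected. By item 2, some other sample outside $T$ has a representation within $\eta$ of that of $x_i$. The nearest neighbor of $x_i$ is thus within $\eta$. No eligible pair remains, so its label is within $\epsilon$ of $f(x_i)$.

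Finally, choose $i$ uniformly at random. Then $x_i$ and the remaining samples are distributed as a test point and an independent training set. The error probability is at most $\epsilon/2+(M+N)/(m+1)\le\epsilon$. ∎

### B.2 Proof of Theorem 1(a) and (b)

If $s=0$, then $\mathcal J_T$ is constant by (1) and does not affect distances. The procedure of Proposition 2 is then Algorithm 1. It has at most $L$ rounds, each using $mQ$ evaluations and $O(mQd+m^2Q)$ operations. This proves (b), and (a) for $s=0$.

Now let $s\ge1$. Draw $x_0$, the first $m$ labeled samples and the weights as above, and condition on them. Pad the jets with zeros so that they take values in one space $\mathbb R^A$, where $A$ is a constant.

Let $\mathcal G$ consist of the zero predictor and all nearest-neighbor rules with representation $(\varphi_T,\mathcal J)$. Here $T$ is any list of fewer than $2L$ of these inputs, and $\mathcal J:\mathbb R^d\to\mathbb R^A$ is any polynomial map of degree at most $s$. The learner can evaluate these rules. By (1), $\mathcal G$ contains the output of Proposition 2. The expected minimum error probability over $\mathcal G$ is therefore at most $\epsilon$.

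The map $\mathcal J$ has $D_s=A\binom{d+s}{s}$ coefficients. Take $n=\lceil D_s\epsilon^{-3}\rceil$ fresh samples. For fixed $T$, each sup-norm distance is a maximum of $2A+1$ affine functions of the coefficients. The predictions on the fresh samples are thus determined by the signs of at most $Cnm^2$ affine functions.

Counting the cells of this hyperplane arrangement bounds the growth function of $\mathcal G$ by
$$M(m+1)^M\,(Cnm^2/D_s)^{D_s}.$$
Choose a rule that minimizes the number of fresh samples with error above $\epsilon$. By symmetrization and the finite-class bound, its expected excess error probability is at most $C\sqrt{\epsilon^3\log(1/\epsilon)}\le\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ proves (a). ∎

### B.3 Proof of Theorem 1(c)

Let $c$ be a separating curve of degree $j^\star$. Let $\psi$ be a coordinate for which $h=\psi\circ g\circ c$ is nonconstant. Put $N=\binom ds$, and let $\chi(x)\in\mathbb R^N$ list the multilinear monomials of degree $s$, so that $\mathbb E\chi\chi^\top=I$. Draw $a\sim\mathcal N(0,I/N)$ and set
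$$\mathbf p(x)=c(\langle a,\chi(x)\rangle),\qquad F\equiv g^\star(c(0)).$$
Then $\deg\mathbf p\le j^\star s\le k$, and $F$ is exact for every $a$.

With probability at least $0.99$ we have $\|a\|\le10$. On this event, hypercontractivity gives Assumption 1 with $B$ depending only on $c$ and $k$. This holds for both kinds of weights, because given $w$ a mixture has law $\mathcal N(0,\|w\|^2I)$ with $\|w\|\le1$.

Reveal to the learner the values $\langle a,\chi(x_i)\rangle$, which determine the labels. Let $\Pi$ project onto the span of the $\chi(x_i)$. Given this information and the test point $x$, the variable $\langle a,\chi(x)\rangle$ is Gaussian with variance
$$\big(\|\chi(x)\|^2-\|\Pi\chi(x)\|^2\big)/N.$$
The variable $\|\chi(x)\|^2/N$ has mean $1$ and variance at most $3^ss^2/d$. Also $\mathbb E\|\Pi\chi(x)\|^2\le N/100$. For large $d$, the conditional variance is therefore at least $1/2$ with probability at least $0.95$. In that case the conditional density is at most $1$.

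Let $h_0$ be the leading coefficient of $h$. If $|h(\tau)-y|\le\epsilon_0$, then $\tau$ lies within $(\epsilon_0/|h_0|)^{1/\deg h}$ of a complex root of $h-y$. For small $\epsilon_0$, the set of such $\tau$ has length at most $0.01$, uniformly in $y$.

Any learner thus succeeds with probability at most $0.06$. Conditional on $\|a\|\le10$, it succeeds with probability less than $0.1$. Some fixed $a$ in this ball proves the claim. ∎

## C Proof of Theorem 2

**Exact identification.** Fix $l$ and $P\in V_l$. Apply $S_1$-steps to the family formed by $\omega$ and the positive-degree components of $P$. This gives an $S_1(N)$-strong family $q$ of size $N\le b_{S_1}(rk+1)$, with $P,\omega\in\mathbb R[q]$.

Let $P'\in V_l$ satisfy $g^\star\circ P'=g^\star\circ P$. By Lemma 1, $P'=\Phi'(q,z)$, where $(q,z)$ is algebraically independent and $\deg\Phi'\le k$. By Lemma 2,
$$g^\star(P')-g^\star(P)\in(\omega-1)\mathbb R[q,z].$$
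For $w\in\Delta_l$, the curve $\tau\mapsto\Phi'(q(w),\tau z(w))$ therefore lies in a level set of $g^\star$. Its degree is at most $k<j^\star$, so $g$ is constant along it. Hence $g\circ P'=g(\Phi'(q,0))$ on $\Delta_l$.

The coordinates of $g\circ P'$, over all such $P'$, thus lie in the space of polynomials of degree at most $k\deg g$ in $q$. Choose $M\ge2$ larger than the resulting bound on its dimension. This bound does not depend on $l$ or $P$.

**Stability.** For $P_1,\dots,P_M\in V_M$ and coordinates $i_1,\dots,i_M$, put
$$u=\sum_a\|g^\star\circ P_a-g^\star\circ P_1\|_{L^2(\nu_M)},\qquad v=\det\big[g_{i_a}(P_a(\mathbf e_b))\big]_{a,b\le M}.$$
By the first part, $u=0$ implies $v=0$, so Fact 2 applies.

Let $\mathbf p_1,\dots,\mathbf p_M$ obey Assumptions 1 and 2. Let $P_a$ be the restriction of $\mathbf p_a$ to the mixtures of one common list $X\sim\mathcal D^M$. Then $\mathbb Eu^2\le(2M\delta)^2$, and every moment of $\|P_a\|$ is bounded. Fact 2 and Hölder's inequality give $\mathbb Ev^2\le C\delta^{2/K}$.

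Put $f_a=g_{i_a}\circ\mathbf p_a$. Expanding the squared determinant gives
$$M!\,\det\big[\langle f_a,f_b\rangle_{L^2(\mathcal D)}\big]=\mathbb Ev^2\le C\delta^{2/K}.$$

Let $\tau=(C\delta^{2/K})^{1/(2M)}$. Choose functions of the form $g_i\circ\mathbf p$, with $\mathbf p$ obeying the assumptions, one at a time, each at distance more than $\tau$ from the span of the earlier ones. If $M$ could be chosen, their Gram determinant would exceed $\tau^{2M}$, a contradiction. Take $\mathcal V$ to be the span when the process stops. ∎

## D Proof of Theorem 3

Put $\zeta=\delta+\Lambda\kappa+n^{-1/2}$, $N=\lceil2kD/a\rceil$ and $\bar{\mathbf p}=\mathcal P_{\le k}\mathbf p$. Here $C$ depends only on $k,D,a$, and $X\lesssim Y$ means $X\le C(\beta/\lambda)^CY$.

The Poincaré inequality gives $r\le\beta$, so this notation absorbs powers of $r$. In particular, the coefficients of $g$ have absolute sum $\lesssim1$. By hypercontractivity, every fixed moment of $\|\bar{\mathbf p}\|$ is $\lesssim1$.

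### D.1 Reduction to Approximation

We use the leave-one-out argument of Zhang [2003]. Condition on the $z_i$ and fit the same regression to $n+1$ samples. The kernel is at most $\mathrm e$ on the diagonal. By the Sherman–Morrison formula, leaving out one sample multiplies its residual by at most $1+\mathrm e$. Exchangeability and optimality of the fit give
$$\mathbb E\|\hat f-f\|_{L^2}^2\le(1+\mathrm e)^2\big(\|h-f\|_{L^2}^2+\|h\|_{\mathcal H}^2/n\big)\qquad\text{for all }h\in\mathcal H.\tag{4}$$

Taking $h=0$ proves the theorem unless $\zeta\le C^{-1}(\lambda/\beta)^C$ for a large constant $C$. We assume this bound from now on.

Let $\sigma_0$ be the power of $1/2$ in $(\zeta^{1/(N+1)}/2,\ \zeta^{1/(N+1)}]$, and put $\sigma_l=2^{-l}\sigma_0$ for $0\le l<N$. Since $\zeta\ge n^{-1/2}$ and $n$ is large, all these ratios occur in $\phi$. In D.2 and D.3, $\sigma$ is any one of them and $\rho=\sqrt{1-\sigma^2}$.

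### D.2 Linear Functionals of the Representation

Let $\alpha=\nabla U_{1/4}g^\star$. Gaussian integration by parts shows that $|\alpha_i|\le1$, and that its derivatives of each fixed order are bounded by a constant. Since $\nabla U_t=tU_t\nabla$, we have $\mathbb E[\alpha\,\nabla g^{\star\top}]=\Gamma$. Define
$$\hat T_\sigma(x)=\frac1n\sum_{i\le n}F(\sigma x+\rho z_i)\,\alpha(\mathbf p(z_i))\in[-1,1]^r.$$
Each coordinate is a linear functional of $\phi(x)$ of norm at most $\sqrt J$.

Put $Y=\big(\mathbf p(z),\ \mathbf p(\sigma x+\rho z)-U_\sigma\mathbf p(x)\big)$ and $\Sigma=\mathbb E_{x,z}YY^\top$. Let $(Z,Z')\sim\mathcal N(0,\Sigma)$, and define
$$\Psi_\sigma(u)=\mathbb E[g^\star(u+Z')\,\alpha(Z)].$$

**Lemma 4.** $\|\hat T_\sigma-\Psi_\sigma(U_\sigma\mathbf p)\|_{L^2}\lesssim\zeta$, where the norm averages over $x$ and the $z_i$.

*Proof.* Replacing the sample mean by an expectation, and $F$ by $g^\star\circ\mathbf p$, costs at most $n^{-1/2}+\delta$ per coordinate.

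For fixed $x$, the vector $Y$ is centered in $z$. Apply Fact 3 in the variable $z$, with $\chi(v,v')=\alpha_i(v)\,g^\star(U_\sigma\mathbf p(x)+v')$. Its second derivatives are at most $C\Lambda$, uniformly in $x$. It remains to bound $\tau_{ab}-\Sigma_{ab}$ in $L^2(x,z)$, which we do as in Chatterjee [2009].

This difference has mean zero. Each $\nabla_zY_a$ is either $\nabla p_i(z)$ or $\rho\nabla p_i(\sigma x+\rho z)$. Its $L^4$ norm is at most $\beta$, and the operator norm of its Jacobian in $(x,z)$ has $L^4$ norm at most $\kappa$. Both bounds persist after applying $U_t$ in $z$. The product rule and the Poincaré inequality give $\|\tau_{ab}-\Sigma_{ab}\|_{L^2}\le2\beta\kappa$. ∎

### D.3 Inverting the Link

**Lemma 5.** There is a polynomial map $Q_\sigma$ of degree at most $N$, with coefficient sum $\lesssim1$, such that
$$\|Q_\sigma(\Psi_\sigma(u))-u\|\lesssim\|u\|^{N+1}\qquad\text{for all }u\in\mathbb R^r.$$

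*Proof.* Let $C_t=\mathbb E[\mathbf p\,U_t\mathbf p^\top]$. Then $\operatorname{Cov}Z=I$, $\operatorname{Cov}(Z,Z')=C_\rho$, and $S:=\operatorname{Cov}Z'=I-C_{\sigma^2}$. The Hermite expansion gives
$$0\preceq C_{\sigma^2}\preceq\sigma^2I,\qquad C_\rho\preceq I,\qquad\operatorname{tr}(I-C_\rho)\le(1-\rho)\sum_i\mathbb E\|\nabla p_i\|^2\le\sigma^2\beta^2.$$
Write $Z=AZ'+W$, where $A=C_\rho S^{-1}$ and $W$ is independent of $Z'$. Then $\|A-I\|\le C\sigma^2\beta^2$ and $\mathbb E\|W\|^2\le\mathbb E\|Z-Z'\|^2\le2\sigma^2\beta^2$. With $\mu_S$ the density of $Z'$,
$$\Psi_\sigma(u)=\int g^\star(y)\,\mathbb E\big[\alpha(A(y-u)+W)\big]\,\mu_S(y-u)\,dy.$$
Derivatives in $u$ fall only on $\alpha$ and $\mu_S$. All derivatives of $\Psi_\sigma$ up to order $N+1$ are therefore $\lesssim1$ everywhere.

For $A=S=I$ and $W=0$, this formula has derivative $\Gamma$ at zero. For $A,S$ near $I$, the function $\nabla_y[\alpha(Ay+W)\mu_S(y)]$ is $Cr^C$-Lipschitz in $(A,S,W)$ as an element of $L^1(dy)$. Hence $\|D\Psi_\sigma(0)-\Gamma\|\le C\beta^C\sigma\le\lambda/2$, and so $\|D\Psi_\sigma(0)^{-1}\|\le2/\lambda$.

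Put $Q_1(v)=D\Psi_\sigma(0)^{-1}(v-\Psi_\sigma(0))$. Given $Q_m$, let $H_{m+1}$ be the Taylor term of degree $m+1$ of $Q_m\circ\Psi_\sigma$ at zero, and set
$$Q_{m+1}=Q_m-H_{m+1}\circ Q_1.$$
By induction, $Q_m\circ\Psi_\sigma$ agrees with the identity to order $m$. Take $Q_\sigma=Q_N$. Its coefficients are $\lesssim1$, and so are the derivatives of order $N+1$ of $Q_\sigma\circ\Psi_\sigma$ on all of $\mathbb R^r$. Taylor's theorem finishes the proof. ∎

### D.4 Reconstructing the Features

Since $\mathbf p$ is centered, hypercontractivity gives $\|U_\sigma p_i\|_{L^{2N+2}}\le C\sigma$. Lemmas 4 and 5 then give
$$\|Q_\sigma(\hat T_\sigma)-U_\sigma\mathbf p\|_{L^2}\lesssim\zeta+\sigma^{N+1}\lesssim\zeta.$$

Choose $b_0,\dots,b_{N-1}$ so that $\sum_lb_l\sigma_l^m$ equals $1$ for $1\le m\le k$ and $0$ for $k<m\le N$. After rescaling, this is a fixed Vandermonde system, so $|b_l|\le C\sigma_0^{-k}$. For $m>N$, the same sum is at most $C\sigma_0^{N+1-k}$ in absolute value. Thus
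$$\tilde{\mathbf p}=\sum_lb_l\,Q_{\sigma_l}(\hat T_{\sigma_l})$$
satisfies
$$\|\tilde{\mathbf p}-\bar{\mathbf p}\|_{L^2}\lesssim\sigma_0^{-k}\zeta,\qquad\sup\|\tilde{\mathbf p}\|\lesssim\sigma_0^{-k}.$$

Let $h=g\circ\tilde{\mathbf p}$. We bound its error on two events.

- Where $\|\bar{\mathbf p}\|\le\sigma_0^{-k}$, we have $|h-g(\bar{\mathbf p})|\lesssim\sigma_0^{-k(D-1)}\|\tilde{\mathbf p}-\bar{\mathbf p}\|$.
- Elsewhere, $|h-g(\bar{\mathbf p})|\lesssim\|\bar{\mathbf p}\|^D\le\sigma_0^{N+1}\|\bar{\mathbf p}\|^{D+N+1}$.

Together these give $\|h-g\circ\bar{\mathbf p}\|_{L^2}\lesssim\sigma_0^{-kD}\zeta$.

A product of $m$ linear functionals of $\phi$, each of norm at most $\sqrt J$, has $\mathcal H$-norm at most $\sqrt{m!}\,J^{m/2}$. The function $h$ is a polynomial of degree at most $ND$ in such functionals, with coefficient sum $\lesssim\sigma_0^{-kD}$. Therefore $\|h\|_{\mathcal H}\lesssim\sigma_0^{-kD}J^{ND/2}$.

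Finally, $\sigma_0^{-kD}\le C\zeta^{-a/2}$ and $J^{ND/2}n^{-1/2}\le C\zeta^{1-a/2}$. Substituting $h$ into (4) and averaging over the $z_i$ proves the theorem. ∎
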